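# A Short Proof of the Greedy Tagging Guarantee under c-Feasibility

Claude

*Autonomous unpublished manuscript*

## Abstract

Ravi, Vassilvitskii and Rastogi (2014) state that their greedy tagging algorithm, MLC, approximates minimum label cover within a factor $O(c\log m)$ on $m$ tokens. They assume $c$-feasibility: after every round, the tags fixed so far extend to a tagging of size at most $c$ times the optimum. We give a short proof of this guarantee that uses no potential function, averaging or probability. It yields the better factor $c$ on every $c$-feasible run, and also removes the logarithm from the number of rounds.

We then consider a weaker reading of the assumption, which does not charge for labels already selected. Under that reading, the published algorithm can have expected ratio $\Omega(m)$ with $c$ constant, for a suitable tie-breaking rule. Adding one line to the algorithm restores the factor $O(c\log m)$.

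## 1 Introduction

A tag dictionary lists the tags that each word may take, and it usually allows many taggings of a corpus. Model minimization chooses among them by seeking a tagging with few distinct tag bigrams (Ravi and Knight, 2009). This problem is NP-hard, so large corpora call for approximate methods.

Ravi et al. (2014) introduced one such method, MLC. It repeatedly selects the most frequent unused tag pair and tries to assign it throughout the corpus, settling conflicts by coin flips. Their main theoretical result (their Lemma 1) says that under $c$-feasibility MLC is an $O(c\log m)$-approximation. Their argument defines a coverage potential, finds a frequent label by averaging, and estimates the expected loss from conflicts. The resulting recurrence bounds the number of rounds by $O(ck\log m)$, where $k$ is the optimum.

We replace these steps with two observations. First, each selected label is permanently assigned somewhere, so $c$-feasibility leaves room for only $ck$ rounds. Second, once all tags are fixed, the tagging promised by $c$-feasibility is the output itself.

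### 1.1 Our Contributions

- We prove that every $c$-feasible run of MLC takes at most $ck$ rounds and outputs at most $ck$ labels (Theorem 1). This implies the published guarantee. The whole proof is in Section 4.2.

- We treat the reading of $c$-feasibility in which selected labels are free. Under it, the guarantee holds if one line is added to MLC (Theorem 2), and can fail otherwise (Proposition 3). Theorem 1 uses neither result.

## 2 Related Work

Ravi and Knight (2009) minimized the number of tag bigrams by integer programming. Ravi et al. (2010) gave a faster two-phase greedy method, which Garrette and Baldridge (2012) refined for incomplete dictionaries. The algorithm and the assumption studied here are due to Ravi et al. (2014). Theirs is the closest earlier work, and contains the only earlier proof of the guarantee that we know.

That proof follows the classical analysis of greedy set cover (Johnson, 1974; Lovász, 1975). Harvey et al. (2017) use the same kind of analysis for minimizing dependency grammars. Our main proof does not use it. Our proof of Theorem 2 does: it follows the plan of Ravi et al. (2014), replacing their expectation estimate with the familiar count for a maximal matching in a path.

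## 3 Model

The input is a collection of nonempty sentences with $m$ tokens in total. Each token $v$ has a finite nonempty set $T_v$ of allowed tags. Each sentence is padded with two boundary tokens, fixed from the outset to the special tags *start* and *end*. A *bigram* is a pair $(u,v)$ of consecutive tokens in a padded sentence. There are at most $2m$ bigrams.

A *label* is an ordered pair of tags. A *tagging* $t$ chooses $t_v\in T_v$ for every token, and *uses* the label $(t_u,t_v)$ on the bigram $(u,v)$. Its *size* is the number of distinct labels it uses.

**Problem 1 (Minimum Label Cover).** *Find a tagging of minimum size.*

We write $k$ for this minimum.

## 4 Algorithm

We first restate the algorithm and its assumption, and then prove the guarantee.

### 4.1 MLC Algorithm

The algorithm shrinks the sets $T_v$ as it runs. A bigram $(u,v)$ is a *candidate* for the label $(a,b)$ if currently $a\in T_u$ and $b\in T_v$. To *confirm* this candidate is to set $T_u=\{a\}$ and $T_v=\{b\}$ and declare both tokens *fixed*. A tagging is *consistent* if it respects the current sets.

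> **Algorithm 1: MLC** (Ravi et al., 2014)
>
> Start with $\mathcal L=\emptyset$. Repeat the following round until all tokens are fixed.
>
> 1. Select a label $(a,b)\notin\mathcal L$ with the most candidates, and add it to $\mathcal L$.
> 2. Each candidate proposes $a$ to its left token and $b$ to its right token. A token holds the tag proposed to it, choosing by an independent fair coin if it receives two different proposals.
> 3. Confirm each candidate whose left token holds $a$ and whose right token holds $b$.

The published pseudocode makes no provision for the case in which unfixed tokens remain but no label outside $\mathcal L$ has a candidate. Further rounds could fix nothing. In that case we say that the run *stalls*, stop it, and output any consistent tagging.

**Assumption 1 ($c$-feasibility).** *For a given $c\ge1$, after every round some consistent tagging has size at most $ck$.*

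This is the assumption of Ravi et al. (2014), with the size of a solution measured by the objective of Problem 1. Section 5 treats the alternative of charging only for work that remains.

### 4.2 Approximation Guarantee

**Theorem 1.** *Every run of MLC that satisfies Assumption 1 stops within $ck$ rounds and outputs a tagging of size at most $ck$. In particular, under $c$-feasibility MLC is an $O(c\log m)$-approximation.*

*Proof.* Every round confirms a bigram. Indeed, let $(a,b)$ be the selected label, and take a maximal chain of consecutive candidates for it. The first token of the chain holds $a$, the last holds $b$, and each token between them holds $a$ or $b$. So somewhere in the chain an $a$ is directly followed by a $b$, and that candidate is confirmed.

After $r$ rounds, therefore, every consistent tagging uses all $r$ labels of $\mathcal L$. Assumption 1 gives $r=|\mathcal L|\le ck$.

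If the run ends with all tokens fixed, the output is the only consistent tagging, so its size is at most $ck$ by Assumption 1. If the run stalls, the output uses only labels of $\mathcal L$, so its size is again at most $ck$. ∎

The theorem holds for all coin outcomes and tie-breaking rules. It also has a converse. The output is consistent after every round, so a run whose output has size at most $ck$ satisfies Assumption 1. Hence the least $c$ for which a run is $c$-feasible is exactly the approximation ratio of that run.

## 5 Weakening the Assumption

Ravi et al. (2014) phrase their assumption in terms of a "remaining problem". This could be taken to mean that labels already selected cost nothing, which gives the following condition.

**Assumption 2 (weak $c$-feasibility).** *For a given $c\ge1$, after every round some consistent tagging uses at most $ck$ labels outside $\mathcal L$.*

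Call a bigram *open* if it has not been confirmed. One could instead ask for a consistent tagging with at most $ck$ labels on the open bigrams. That condition implies Assumption 2, because confirmed bigrams carry labels of $\mathcal L$. Our upper bound needs only Assumption 2, and our counterexample meets the stronger condition, so both results apply to either version.

### 5.1 Modification of MLC

A round of MLC can leave open candidates for its label, and that label is never selected again. To prevent this, let MLC⁺ be MLC with one more line in each round:

> 4. While $(a,b)$ has an open candidate, confirm one.

**Theorem 2.** *Every run of MLC⁺ that satisfies Assumption 2 stops within $1+3ck\ln(2m)$ rounds and outputs a tagging of size at most $1+ck+3ck\ln(2m)$.*

*Proof.* Suppose a round begins with $R$ open bigrams. Because of line 4, and because tag sets only shrink, no label of $\mathcal L$ has an open candidate. So the tagging given by Assumption 2 (in the first round, an optimal tagging) uses at most $ck$ labels on the open bigrams, all outside $\mathcal L$. The selected label therefore has at least $R/(ck)$ candidates. All are open, since a confirmed bigram is a candidate only for a label of $\mathcal L$.

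By line 4, each of these candidates is either confirmed in this round or shares a token with one that is. A bigram shares tokens with at most two others, so at least a third of the candidates are confirmed. At most $R(1-1/(3ck))$ bigrams stay open.

Round $r$ takes place only if some bigram is open. This requires $1\le 2m\,e^{-(r-1)/(3ck)}$, which gives the bound on the number of rounds and hence on $|\mathcal L|$.

The run cannot stall, since every open bigram is a candidate for some label outside $\mathcal L$. So the output is the only consistent tagging, and by Assumption 2 its size is at most $|\mathcal L|+ck$. ∎

### 5.2 A Counterexample for Unmodified MLC

Without line 4, the frequent label found by averaging may already lie in $\mathcal L$. The published argument does not address this case, and under Assumption 2 it can make the conclusion false. The published algorithm leaves ties unspecified, so we choose a rule for them.

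**Proposition 3.** *For every integer $q\ge1$ there are an instance with $m=147q$ and $k\le15$, and a tie-breaking rule, such that every run of MLC satisfies Assumption 2 with $c=16$, but the expected output size is at least $q/8$.*

*Proof.* Use the tags $a,b,d,z_1,\dots,z_q$. For each $j\le q$, include a sentence $x_1\cdots x_7$ with tag sets as in the first row of Table 1. Add $28q$, $21q$, $14q$ and $7q$ two-token sentences whose only taggings are $(d,a)$, $(a,d)$, $(a,b)$ and $(b,a)$, respectively. Then $m=147q$. A tagging that avoids every $z_j$ uses at most $9+3+3=15$ labels, so $k\le15$. Break ties by a fixed order in which labels containing $z_i$ precede labels containing $z_j$ whenever $i<j$.

| After selecting | $x_1$ | $x_2$ | $x_3$ | $x_4$ | $x_5$ | $x_6$ | $x_7$ |
|---|---|---|---|---|---|---|---|
| nothing | $d$ | $a,d$ | $a,d$ | $a,z_j$ | $a,b$ | $a,b$ | $b$ |
| $(d,a)$, if $x_2,x_3$ hold $a$ | $d$ | $a$ | $a,d$ | $a,z_j$ | $a,b$ | $a,b$ | $b$ |
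| $(a,d)$ | $d$ | $a$ | $d$ | $a,z_j$ | $a,b$ | $a,b$ | $b$ |
| $(a,b)$, if $x_5,x_6$ hold $a$ | $d$ | $a$ | $d$ | $a,z_j$ | $a,b$ | $a$ | $b$ |
| $(b,a)$ | $d$ | $a$ | $d$ | $a,z_j$ | $b$ | $a$ | $b$ |

Table 1: Tag sets of sentence $j$ under one outcome of four coin flips.

*Output size.* A round whose label contains *start* or *end* changes no tag set, since the first and last token of each sentence have only one allowed tag. The long sentences contribute at most $6q$ candidates to any other label. Thus the first four other labels selected are $(d,a)$, $(a,d)$, $(a,b)$, $(b,a)$, in that order.

With probability $1/16$, sentence $j$ evolves as in Table 1. Its token $x_4$ is then unfixed and lies between the tags $d$ and $b$, while $(d,a)$ and $(a,b)$ are already in $\mathcal L$. The run cannot end until it selects $(d,z_j)$ or $(z_j,b)$, which fixes $x_4$ to $z_j$. The output then uses both of these labels. Summing over $j$, its expected size is at least $2q/16$.

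*Feasibility.* Consider any run, after any round. Call $j$ *spoiled* if the middle token of sentence $j$ is fixed to $z_j$. A label containing $z_j$ has at most one candidate, which is confirmed if the label is selected.

Suppose that $i<j$ are both spoiled, and that the middle token of sentence $i$ lies in an open bigram. This bigram is a candidate for some label $\ell$ containing $z_i$, and has been one from the start. Since it is open, $\ell$ has never been selected. But then the tie-breaking rule would have preferred $\ell$ in the round that spoiled $j$, a contradiction.

So only the largest spoiled index can have an open bigram at its middle token. It has at most one, because that token was fixed by confirming a bigram. Now give every unfixed token an allowed tag from $\{a,b,d\}$. The resulting consistent tagging uses at most $15+1\le16k$ labels on open bigrams, which implies Assumption 2 with $c=16$. ∎

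## 6 Discussion and Conclusion

Under $c$-feasibility, the guarantee for MLC needs no set cover analysis. Both the output size and the number of rounds are at most $ck$.

The proof also shows how strong the assumption is: a run is $c$-feasible exactly when its output is $c$-approximate. Theorem 1 therefore gives no unconditional constant-factor guarantee. Under weak $c$-feasibility the set cover analysis does give a logarithmic bound, provided each selected label is applied until it has no open candidate. Whether either assumption holds with small $c$ on natural language corpora is an empirical question that we have not studied.
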